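# The Shape of Achievable Performance in Open Multiclass Queueing Networks: Flat Frontiers and Nonpolyhedral Regions

Claude

*Autonomous unpublished manuscript*

We consider open multiclass queueing networks with Poisson arrivals, exponential service times, fixed probabilistic routing and subcritical single server stations. The achievable region is the closed convex hull of the mean queue length vectors of preemptive policies, with idling allowed. Bertsimas, Paschalidis and Tsitsiklis suggested that this region need not be a polyhedron, and introduced nonlinear constraints to describe it. We ask whether its efficient frontier is ever curved, and prove that it is not: almost every efficient point lies inside a facet. We also prove that the region is a polyhedron if and only if no job ever moves between stations. It follows that in every other such network the region is not semialgebraic, so that no finite linear, semidefinite or polynomial formulation is exact. For work-conserving policies, we prove that almost all of the boundary is flat under a quadratic drift condition, and that the region of a standard two-station example has infinitely many edges.

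## 1. Introduction

The *achievable region* approach replaces a scheduling problem by a mathematical program over the set of attainable performance vectors. Bertsimas, Paschalidis and Tsitsiklis (1994), henceforth BPT, enclosed this set in a polyhedron for every Markovian multiclass network, and showed that the polyhedron is exact for a single station. With several stations they observed a gap. They expressed the belief that the true region is not always a polyhedron, and for that reason added quadratic and higher order convex constraints.

A convex set can fail to be a polyhedron in two ways. It can be curved, like a disc, and then a nonlinear constraint may describe it exactly. Or it can have infinitely many flat pieces. We ask which of these occurs. We work in the model of BPT: open networks with Poisson arrivals, exponential services, fixed routing, single servers of load less than 1, and preemptive policies that may idle.

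Our first result is that the efficient frontier is flat almost everywhere. Up to a set of zero surface measure, it is covered by countably many facets (Theorem 6.1 and Corollary 6.2). This is stronger than the vanishing of curvature almost everywhere, which is compatible with strict convexity. Suppose, for example, that a strictly positive holding cost is minimized subject to upper bounds on mean delays. At almost every interior feasible choice of the bounds, the optimal cost is then locally affine and the shadow prices are locally constant.

Our second result is a converse to the exactness theorem of BPT. The region is a polyhedron only if no job ever moves from one station to another (Theorem 7.1). No condition on the rates is needed beyond subcriticality. Combined with flatness, this shows that the region of a network with any traffic between stations is not semialgebraic. It has no finite description even if auxiliary variables, exponentials and logarithms are permitted.

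Neither phenomenon depends on idling. If all work-conserving policies satisfy a common quadratic drift condition, almost all of the boundary of their region is flat. For the two-station example of BPT, this region is a planar set with infinitely many edges, which carry its entire perimeter.

The main tool is a criterion for flatness in terms of Minkowski summands (Theorem 5.2). It applies because the number of states with $M$ jobs grows polynomially, while optimal policies reach those states with exponentially small probability. Flatness fails for general countable state decision processes.

*Literature review.* Exact polyhedral descriptions go back to Coffman and Mitrani (1980); see Bertsimas and Niño-Mora (1996) for the general theory. For networks, BPT, Kumar and Kumar (1994) and Bertsimas and Niño-Mora (1999) give relaxations. Papadimitriou and Tsitsiklis (1999) prove that a control problem for closed networks is EXP-complete. That result limits efficient descriptions across instances, but does not exclude a finite description of any particular network. Rosberg, Varaiya and Walrand (1982) and Chen, Yang and Yao (1994) establish switching curves for particular two-station networks.

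For finite decision processes the performance set is a polytope [Derman (1970)]. Its efficient faces are studied by Li, Ju and Shroff (2024) and Luo and Pappas (2026). For infinite state spaces, the geometric results known to us concern convexity, compactness and the policies that attain extreme points [Feinberg and Shwartz (1996), Altman (1999), Piunovskiy and Zhang (2023)]. We know of no earlier flatness theorem for general networks, and of no characterization of the networks with polyhedral regions. Section 4 uses standard methods: drift analysis [Hajek (1982)], vanishing discount [Sennott (1989)] and quadratic bounds on value functions [Meyn (2008)].

*Structure of the paper.* Section 2 defines the model and Section 3 treats an example. Section 4 collects properties of optimal policies. Section 5 proves the geometric criterion, and Section 6 applies it to networks. Section 7 characterizes the polyhedral regions. Section 8 contains concluding remarks.

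## 2. Problem formulation

There are $R$ classes. Class $r$ is served at station $\sigma(r)$ at rate $\mu_r$ and has external arrival rate $\lambda_{0r}$. After service, a class $r$ job joins class $s$ with probability $p_{rs}$, where $s=0$ means departure. We assume throughout that $P=(p_{rs})_{r,s\ge1}$ has spectral radius less than 1, that the solution of $\lambda=\lambda_0+P^T\lambda$ is strictly positive, and that $\sum_{\sigma(r)=i}\lambda_r/\mu_r<1$ for every station $i$.

We uniformize, scaling time so that $\sum_r(\lambda_{0r}+\mu_r)=1$. The state is $n\in\mathbb Z_+^R$. An *action* is a set $a$ of nonempty classes, at most one per station. At each step one independent *event* occurs. A class $r$ arrival has probability $\lambda_{0r}$. A potential class $r$ completion with destination $s$ has probability $\mu_rp_{rs}$. It changes $n$ to $n-e_r+e_s$ if $r\in a$, and has no effect otherwise. Here $e_r$ is a unit vector and $e_0=0$.

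We write $Q_ah(n)$ for the expected value of $h$ after one step, $|n|=\sum_rn_r$ and $\langle n\rangle=1+|n|$. The first time $t\ge1$ at which the process is in a set or state $D$ is $\tau_D$. Vector inequalities are componentwise. The letters $C$ and $\kappa$ denote positive constants that may change between occurrences.

A *Markovian policy* assigns an action to each state. Randomized and history dependent policies appear only in proofs. Following BPT, let $X$ be the set of steady-state mean queue length vectors of Markovian policies that have a unique invariant distribution with finite second moments. BPT use response times, which differ by a diagonal scaling. Define
$$\mathcal X=\overline{\operatorname{conv}}\,X,\qquad g(c)=\inf_{x\in\mathcal X}c\cdot x\quad(c\ge0).$$

If $\pi$ achieves $x$, then $x+e_r$ is achieved by using $\pi(n-e_r)$ when $n_r\ge1$ and idling otherwise. Hence $\mathcal X+\mathbb R_+^R=\mathcal X$. Since $g(c+\varepsilon\mathbf 1)\downarrow g(c)$ as $\varepsilon\downarrow0$, separation gives
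$$\mathcal X=\{x: c\cdot x\ge g(c)\text{ for all }c>0\}.\tag{1}$$

An action is *work-conserving* if it idles no nonempty station. Let $\mathcal W$ be the convex hull of the points of $X$ achieved by work-conserving policies. When studying $\mathcal W$ we use the following condition, of the type introduced by Kumar and Meyn (1995).

**Condition Q.** There is a quadratic form $V_*$, positive on $\mathbb R_+^R\setminus\{0\}$, such that $Q_aV_*(n)\le V_*(n)-\kappa|n|+C$ for all $n$ and all work-conserving actions $a$.

For a closed convex set with nonempty interior in $\mathbb R^k$, a *facet* is a face of dimension $k-1$. There are at most countably many facets. A boundary point is *flat* if it lies in the relative interior of a facet. On the boundary, "almost every" refers to $(k-1)$-dimensional Hausdorff measure. A point $x\in\mathcal X$ is *efficient* if no other $x'\in\mathcal X$ satisfies $x'\le x$.

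## 3. A simple two-station network

Consider the network in Figure 1 of BPT. Classes 1 and 2 arrive at station 1 and have the same service rate $\mu_1$. Class 2 departs after service. Class 1 becomes class 3, which is served at station 2 and then departs.

Condition Q holds with $V_*=\beta(n_1+n_2)^2+(n_1+n_3)^2$ for large $\beta$. Thus every work-conserving Markovian policy has finite stationary moments and empties the network in expected time $O(\langle n\rangle)$; see Section 4.1. The sum $x_1+x_2$ is the same for all these policies, so $\mathcal W$ lies in a plane.

**Theorem 3.1.** *For this network, $\mathcal W$ is not a polytope.*

*Proof.* Let $x^*$ be the performance of the policy that gives priority to class 1. Under this policy $(n_1,n_3)$ is a tandem queue. Let $h$ be its relative value function for the cost $n_1+n_3$, which has quadratic growth, and put
$$\Delta(n_1,n_3)=h(n_1,n_3)-h(n_1-1,n_3+1),\qquad n_1\ge1.$$

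Drive two copies of the tandem queue from these two states by the same events. Then $\Delta$ is the expected time during which the first copy has one more job than the second. In particular, $\Delta>0$.

Starting from $(1,M)$, the two totals agree for the first $M$ steps. The copies coalesce if the first queue of the first copy empties during these steps, and this fails with probability at most $Ce^{-\kappa M}$. In any case they have coalesced when the first copy is empty. Hence
$$\Delta(1,M)\le C(1+M)e^{-\kappa M}\to0.$$

Now take a work-conserving Markovian policy with invariant distribution $\nu$ and mean $x$. Let $\Gamma$ be the set of states in which it serves class 2 although $n_1\ge1$. Integrating the Poisson equations of the tandem queue and of its first queue against $\nu$ gives
$$\eta:=x_1+x_3-x_1^*-x_3^*=\mu_1\sum_{n\in\Gamma}\nu(n)\Delta(n_1,n_3),\qquad \xi:=x_1-x_1^*=\mu_1\sum_{n\in\Gamma}\frac{\nu(n)\,n_1}{\mu_1-\lambda_1}.$$
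So $\xi$ and $\eta$ are both zero or both positive.

If $\mathcal W$ were a polytope, its finitely many vertices would be such points, and $\eta\ge\varepsilon\xi$ would hold on $\mathcal W$ for some $\varepsilon>0$. But the policy with $\Gamma=\{(1,1,M)\}$ has $\xi>0$ and $\eta/\xi=(\mu_1-\lambda_1)\Delta(1,M)\to0$. □

*Discussion.* This argument shows that the boundary bends arbitrarily close to $x^*$. An arc of a parabola would do the same, and a quadratic constraint might then be exact. Section 6 rules this out.

## 4. Potential functions for optimal policies

### 4.1. Drift estimates

**Lemma 4.1.** *Suppose that a Markovian policy $\pi$ and a function $V$ satisfy*
$$\kappa|n|^2\le V(n)\le C\langle n\rangle^2,\qquad Q_\pi V(n)\le V(n)-\kappa|n|+C.\tag{2}$$

*(a) There is a finite set $D$ such that $E_n\tau_D\le C'\langle n\rangle$ and $E_n\sum_{t<\tau_D}\langle n(t)\rangle\le C'\langle n\rangle^2$.*

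*(b) Suppose also that*
$$|V(n')-V(n)|\le C\langle n\rangle\quad\text{for every transition }n\to n'.\tag{3}$$
*Then every invariant distribution satisfies $\sum_n\nu(n)e^{\theta|n|}\le C'$.*

*The set $D$ and the constants $C',\theta>0$ depend only on $\kappa$ and $C$.*

*Proof.* Put $W=\sqrt V$. Outside a finite set, $V$ has drift at most $-\kappa'\langle n\rangle$. By Jensen's inequality, $W$ has drift at most $-\kappa'$ there, after decreasing $\kappa'>0$ if necessary. The supermartingale inequality gives (a).

Under (3), $W$ has bounded increments. A Taylor expansion then gives $Q_\pi e^{\theta W}\le(1-\theta\kappa'/2)e^{\theta W}+C'$ for small $\theta$, which implies (b). □

Under (2), $\pi$ has at least one and at most finitely many positive recurrent classes. A *tame regime* is a pair $(\pi,\mathcal C)$, where $\pi$ satisfies (2) and (3) for some $V$, and $\mathcal C$ is one of these classes. Let $\nu$ be its invariant distribution. Lemma 4.1, followed by passage from the finite set $D\cap\mathcal C$ to $z$, shows that for each $z\in\mathcal C$ there is an $L$ such that, for all $n\in\mathcal C$,
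$$\frac{\nu(n)}{\nu(z)}\le L\langle n\rangle^{-R-2},\qquad E_n\tau_z\le L\langle n\rangle,\qquad E_n\sum_{t<\tau_z}\langle n(t)\rangle\le L\langle n\rangle^2.\tag{4}$$

The mean of $\nu$ belongs to $X$. Indeed, all states communicate under suitable actions, so $\pi$ can be changed outside $\mathcal C$ to make $\mathcal C$ accessible from every state.

**Lemma 4.2.** *Consider any policy and a finite set $D$ with $E_n\sum_{t<\tau_D}\langle n(t)\rangle<\infty$. Let $h=O(\langle\cdot\rangle^2)$ and $b=O(\langle\cdot\rangle)$. If $h\le b+Q_ah$ at the states and actions used before $\tau_D$, then*
$$h(n)\le E_n\sum_{t<\tau_D}b(n(t))+E_nh(n(\tau_D)).$$

*Proof.* Stop at $\min(t,\tau_D)$. The remainder is at most $C(\langle n\rangle+t)\varepsilon_t$, where $\varepsilon_t=E_n[\langle n(t)\rangle;\tau_D>t]$. Since $\sum_t\varepsilon_t<\infty$, the remainder tends to zero along a subsequence. □

**Lemma 4.3.** *From every state $n$, some policy satisfies $E_n\sum_{t<\tau_0}\langle n(t)\rangle\le C\langle n\rangle^2$.*

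*Proof.* As in Tassiulas and Ephremides (1992), choose $a$ to maximize $\sum_{r\in a}\mu_r((I-P)n)_r$. Empty classes would contribute nonpositive terms, so their exclusion loses nothing. For small $\varepsilon$, the rates $\tilde\lambda=(I-P^T)^{-1}(\lambda_0+\varepsilon\mathbf 1)$ give loads less than 1. The maximum is therefore at least $\tilde\lambda\cdot(I-P)n=\lambda_0\cdot n+\varepsilon|n|$, and (2) holds with $V=\sum_rn_r^2$.

Use this policy until $D$ is reached, then attempt a fixed sequence of completions that empties the network. On failure, start again. Each attempt has bounded length and a success probability bounded below. □

### 4.2. The optimality equation

For a cost vector $c$, put $\gamma_r=c_r-\sum_{s\ge1}p_{rs}c_s$.

**Theorem 4.4.** *For every $c\ge0$ there is a function $V$ such that*
$$g(c)+V(n)=c\cdot n+\min_aQ_aV(n),\qquad 0\le V(n)\le C|c|\langle n\rangle^2,\tag{5}$$
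$$V(n+e_r)\ge V(n)+c_r(n_r+1),\tag{6}$$
$$V(n)\ge\gamma_r+\sum_{s\ge0}p_{rs}V(n-e_r+e_s)\qquad\text{if }n_r\ge1\text{ and }\gamma_r\ge0.\tag{7}$$
*If $c>0$, every policy attaining the minimum in (5) satisfies (2) and (3), with constants locally uniform in $c$. Each of its regimes has cost $g(c)$.*

*Proof.* First let $c>0$, and let $V_\beta$ be the optimal cost with discount factor $\beta<1$.

A system started at $n$ can imitate one started at $n+e_r$ by carrying a fictitious job, served last within its class. This job stays in class $r$ for at least $n_r+1$ steps. Thus
$$V_\beta(n+e_r)\ge V_\beta(n)+c_r\sum_{t=0}^{n_r}\beta^t.$$

Next draw $s$ with probabilities $p_{rs}$. A system started at $n-e_r+e_s$ can imitate one started at $n$, omitting class $r$ service until the first simulated class $r$ completion. Assign destination $s$ to that completion; the systems then coincide. The time until this happens is at least 1 and is independent of $s$. Hence $V_\beta$ satisfies (7).

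By Lemma 4.3, $0\le V_\beta(n)-V_\beta(0)\le C|c|\langle n\rangle^2$. The discounted optimality equation at 0 then gives $0\le(1-\beta)V_\beta(0)\le C|c|$. Letting $\beta\uparrow1$ along a subsequence yields (5)–(7), with some $\bar g\in[0,C|c|]$ in place of $g(c)$.

Let $\pi$ attain the minimum. Then (5) and (6) imply (2). Since $\pi(n)$ is feasible at $n+e_r$, the function $h(n)=V(n+e_r)-V(n)$ satisfies $h\le c_r+Q_\pi h$. Lemmas 4.1(a) and 4.2 give $0\le h(n)\le C\langle n\rangle$, and (3) follows. All constants are locally uniform in $c>0$.

Integrating (5) shows that every regime of $\pi$ has cost $\bar g$, and that every point of $X$ has cost at least $\bar g$. So $\bar g=g(c)$. For general $c\ge0$, take a pointwise subsequential limit of the functions for $c+\varepsilon\mathbf 1$. □

**Lemma 4.5.** *For $c>0$, the face $\Phi(c)=\{x\in\mathcal X:c\cdot x=g(c)\}$ is affinely spanned by the means of tame regimes that it contains.*

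*Proof.* The face is compact, so it is the closed convex hull of its exposed points. Let $x$ be the unique minimizer of $c'\cdot x$ on $\Phi(c)$. For large $j$, Theorem 4.4 gives an optimal regime for $c+c'/j$, with policy $\pi_j$, function $V_j$, distribution $\nu_j$ and mean $x^j$.

We have $c'\cdot x^j\le c'\cdot x$ and $c\cdot x^j\to g(c)$, so $x^j\to x$. The constants in (2), (3) and Lemma 4.1 are uniform in $j$. Along a subsequence, therefore, $(\pi_j,V_j,\nu_j)$ converges pointwise to a triple $(\pi,V,\nu)$ satisfying (2) and (3), where $\nu$ is invariant for $\pi$ and has mean $x$.

The distribution $\nu$ is a finite mixture of the distributions of the regimes of $\pi$. Since $x$ is an extreme point of $\mathcal X$, each regime in the mixture has mean $x$. □

## 5. A geometric criterion for flatness

In this section, a *body* is a nonempty compact convex subset of $\mathbb R^d$, $d\ge2$. A body $T'$ is a *summand* of $T$ if $T=T'+T''$ for some body $T''$. For a unit vector $u$, let $F(K,u)$ be the face of $K$ on which $u\cdot y$ is maximal.

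The surface area measure $\mathcal S(K,\omega)$ of a Borel set $\omega$ of unit vectors is the $(d-1)$-dimensional measure of $\bigcup_{u\in\omega}F(K,u)$. A body of dimension $d-1$ is regarded as having two sides. We use the following facts [Schneider (2014), Chapters 1, 4 and 5].

1. $F(K+K',u)=F(K,u)+F(K',u)$.
2. $\mathcal S(K,\cdot)$ is weakly continuous in $K$, homogeneous of degree $d-1$, and satisfies $\mathcal S(K+K',\cdot)\ge\mathcal S(K,\cdot)$.
3. If $F(K,u)\subset F(K',u)$ for all $u\in\omega$, then $\mathcal S(K,\omega)\le\mathcal S(K',\omega)$.
4. Mixed volumes are nonnegative, translation invariant, monotone under inclusion, and Minkowski linear in each argument.

The first lemma was suggested by Błocki's (2000) formula for the Monge–Ampère measure of a maximum of two functions. We give a direct proof.

**Lemma 5.1.** *Let $T_1,\dots,T_k$ be bodies, with $k\le d-1$. Put $H=\operatorname{conv}\bigcup_jT_j$ and $G=\sum_jT_j$. For every $s>0$,*
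$$\mathcal S(H+sG,\cdot)\ge s\,\mathcal S(H,\cdot).$$

*Proof.* By weak continuity we may assume that the $T_j$ are polytopes. It then suffices to compare the masses at a single $u$. Put $m=d-1$, $F=F(H,u)$ and $F'=F(G,u)$. There is a nonempty index set $J$ such that $F=\operatorname{conv}\bigcup_{j\in J}F(T_j,u)$.

Choose $y_j\in F(T_j,u)$ for every $j$, and let $Z=\operatorname{conv}\{y_j:j\in J\}$. Then
$$Z\subset F\subset Z+\Big(F'-\sum_{j=1}^ky_j\Big),\qquad\dim Z<m.$$

Let $v$ denote $m$-dimensional mixed volume, with brackets indicating repeated arguments. For $0\le i<m$, these inclusions give
$$v(Z[i],F[m-i])\le v(Z[i+1],F[m-i-1])+v(F',F[m-1]).$$
Summing over $i$ and using $v(Z[m])=0$, we obtain $\operatorname{vol}F\le m\,v(F',F[m-1])$. Therefore
$$\operatorname{vol}(F+sF')\ge sm\,v(F',F[m-1])\ge s\operatorname{vol}F.\qquad\square$$

Call a set $E$ *thin in $K$* if, for every $\varepsilon>0$, it is covered by finitely many bodies $T_i\subset K$ that are all summands of one body $T$ of diameter at most $\varepsilon$. The number of covering bodies is unrestricted.

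**Theorem 5.2.** *Let $E$ be thin in a body $K$. Consider the faces $F(K,u)$ that have dimension less than $d-1$ and are affinely spanned by their intersection with $E$. Their union has $(d-1)$-dimensional measure zero.*

*Proof.* Scale so that $\operatorname{diam}K\le1$. Fix $k\le d-1$ and $\alpha\in(0,1/2)$. Let $\omega$ be the set of $u$ for which $F(K,u)$ is affinely spanned by affinely independent points $y_1,\dots,y_k\in E\cap F(K,u)$ whose simplex contains the relative ball of radius $2\alpha$ about its barycenter. Countably many pairs $(k,\alpha)$ account for all the faces in question. It is enough to show that $\omega$ has outer $\mathcal S(K,\cdot)$-measure zero.

Take a cover as in the definition, with $\varepsilon\le\alpha$. For each tuple $I=(i_1,\dots,i_k)$, put $H_I=\operatorname{conv}\bigcup_jT_{i_j}$ and $G_I=\sum_jT_{i_j}$. Let $\omega_I$ be the set of $u$ such that
$$F\Big(\alpha K+\frac{1-\alpha}kG_I,\,u\Big)\subset F(H_I,u)\subset F(K,u).\tag{8}$$
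This set is Borel, because the support function of a face is a directional derivative of the support function of the body.

The sets $\omega_I$ cover $\omega$. To see this, take $u\in\omega$ and choose $T_{i_j}\ni y_j$. Then $F(T_{i_j},u)=T_{i_j}\cap F(K,u)$, and this set lies within $\varepsilon$ of $y_j$. The leftmost face in (8) is thus contained in $F(K,u)$ and lies within $\alpha+\varepsilon\le2\alpha$ of the barycenter. It is therefore contained in the simplex, which is contained in $F(H_I,u)=H_I\cap F(K,u)$.

Remove overlaps so that the $\omega_I$ are disjoint, and put $s=1/(k\varepsilon)$. We use, in order, fact 2 together with the first inclusion in (8), Lemma 5.1, the second inclusion, and the fact that $G_I$ is a summand of $kT$:
$$\begin{aligned}\alpha^{d-1}\mathcal S(K,\omega_I)&\le\mathcal S(H_I,\omega_I)\le s^{-1}\mathcal S(H_I+sG_I,\omega_I)\\&\le s^{-1}\mathcal S(K+sG_I,\omega_I)\le s^{-1}\mathcal S(K+\varepsilon^{-1}T,\omega_I).\end{aligned}$$

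The last body does not depend on $I$ and has diameter at most 2. Its surface area is therefore at most a constant $C_d$. Summing over $I$ bounds the outer measure of $\omega$ by $C_dk\alpha^{1-d}\varepsilon$. Now let $\varepsilon\to0$. □

## 6. Sequencing of open networks: Flatness

We treat linear images of the region as well, since one often aggregates classes.

**Theorem 6.1.** *(a) Let $A$ be a nonnegative $k\times R$ matrix with no zero column, and let $\mathcal Y=A\mathcal X+\mathbb R_+^k$. Then $\mathcal Y$ is closed. Almost every point of $\mathcal Y$ that minimizes $u\cdot y$ for some $u\ge0$ with $A^Tu>0$ is flat.*

*(b) Assume Condition Q. Let $A$ be any $k\times R$ matrix such that $\mathcal Y=A\mathcal W$ has nonempty interior. Then $\mathcal Y$ is compact, and almost every boundary point of $\mathcal Y$ is flat.*

*Proof.* In case (a), $\mathcal Y$ is closed because the map $(x,w)\mapsto Ax+w$ is proper on the nonnegative orthant.

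In case (b), all policies below are understood to be work-conserving. Each Markovian one has a single regime, which is tame and contains 0. The constants in Lemma 4.1 are uniform, so the mean is continuous under pointwise convergence of policies. Hence the set of these means, and its convex hull $\mathcal W$, are compact. In this case we use only $z=0$ below.

Let $\mathcal K\subset\mathbb R^{k+1}$ be the closed cone generated by $\{1\}\times\mathcal Y$. For a policy started at $n$, define its *passage vector* to $z$ by
$$E_n\sum_{t<\tau_z}\big(1,An(t)\big),$$
provided that $E_n\sum_{t<\tau_z}\langle n(t)\rangle<\infty$. When $n=z$, call it a *cycle vector*.

*Step 1: Every cycle vector lies in $\mathcal K$.* In case (a), (5) and Lemma 4.2 give
$$E_z\sum_{t<\tau_z}\big(c\cdot n(t)-g(c)\big)\ge0\qquad\text{for all }c>0.$$
The claim follows from (1).

In case (b), every policy satisfies $E_n\sum_{t<\tau_0}\langle n(t)\rangle\le C\langle n\rangle^2$. Indeed, Condition Q controls passage to a finite set, from which the network empties within a bounded time with probability bounded below. Fix $c\in\mathbb R^R$, put $\bar g=\min_{\mathcal W}c\cdot x$, and minimize the expected total of $c\cdot n(t)-\bar g$ before $\tau_0$. The value function has quadratic growth and satisfies the dynamic programming equation. By the stopping argument of Lemma 4.2, a Markovian policy attaining the minima is optimal. Its cycle cost is nonnegative by the definition of $\bar g$. So every cycle cost is nonnegative, for every $c$, which proves the claim.

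*Step 2: Tame cycle vectors form thin sets.* Let $E_L$ consist of the origin and the cycle vectors of tame regimes for which $|z|\le L$ and (4) holds with constant $L$. In case (a), include also the vectors $(0,e_j)$, $1\le j\le k$. The set $E_L$ is bounded. Let $K_L$ be the intersection of $\mathcal K$ with a closed ball about the origin that contains the 1-neighborhood of $E_L$. We claim that $E_L$ is thin in $K_L$.

Let $Y_{z,n}$ be the closed convex hull of the passage vectors from $n$ to $z$ of all policies satisfying $E_n\sum_{t<\tau_z}\langle n(t)\rangle\le L\langle n\rangle^2$. For an integer $M>L$, put
$$w=L(1+M)^{-R-2},\qquad T=w\sum_{|z|\le L}\ \sum_{|n|=M}Y_{z,n},$$
omitting empty terms. At most $(1+M)^{R-1}$ states have $|n|=M$. Hence
$$\operatorname{diam}T\le C_L(1+M)^{-R-2}(1+M)^{R-1}(1+M)^2=\frac{C_L}{1+M}.\tag{9}$$

Take one of the regimes defining $E_L$, start it at $z$, and stop when it returns to $z$ or first has $M$ jobs. Let $v$ be the expected sum of $(1,An(t))$ before stopping. For $|n|=M$, let $p(n)$ be the probability of stopping at $n$. This is at most the expected number of visits to $n$ in a cycle, so
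$$p(n)\le\nu(n)/\nu(z)\le w.$$

By the Markov property and (4), the cycle vector belongs to
$$T'=v+\sum_{p(n)>0}p(n)Y_{z,n}.$$
This body is a summand of $T$, because $wY=pY+(w-p)Y$ for every convex $Y$ and $0\le p\le w$.

Any choice of continuation policies at the stopping states produces a cycle. Step 1 and convexity therefore give $T'\subset\mathcal K$. For large $M$, (9) then gives $T'\subset K_L$.

Finally, $T'$ depends only on $z$ and on the actions at states with fewer than $M$ jobs. Only finitely many such bodies occur. The finitely many remaining points of $E_L$ are covered by singletons, which are summands of every body. This proves the claim.

*Step 3: Faces of low dimension are negligible.* Let $F$ be the face of $\mathcal Y$ minimizing $u\cdot y$, where $u$ is as in (a), or is any nonzero vector in case (b). In case (a),
$$F=A\Phi(A^Tu)+\operatorname{cone}\{e_j:u_j=0\},$$
and Lemma 4.5 applies to $\Phi(A^Tu)$. In case (b), $F$ is the convex hull of images of means of tame regimes. In both cases, the corresponding exposed face of $\mathcal K$ has dimension $\dim F+1$ and is affinely spanned by its points in $E_L$, for some integer $L$.

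Let $Z_L$ be the union of the faces $F$ with $\dim F<k-1$ for which a given $L$ works. By Theorem 5.2, with $d=k+1$, the cone over $\{1\}\times Z_L$ has $k$-dimensional measure zero in a ball about the origin. By scaling, the whole cone has measure zero. By the coarea inequality, almost every section with fixed first coordinate has $(k-1)$-dimensional measure zero. These sections are homothetic to $Z_L$, so $Z_L$ is null.

Every point under consideration outside $\bigcup_LZ_L$ lies in a facet. The relative boundaries of the countably many facets are null as well. □

**Corollary 6.2.** *(a) Almost every efficient point of $\mathcal X$ is flat.*

*(b) Let $c>0$ and let $B$ be a nonnegative matrix. The function*
$$\phi(b)=\min\{c\cdot x:x\in\mathcal X,\ Bx\le b\}$$
*is affine in a neighborhood of Lebesgue almost every interior point of its domain.*

*(c) For the network of Section 3, the planar set $\mathcal W$ has infinitely many edges, and their lengths sum to its perimeter.*

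*Proof.* (a) Take $A=I$. It remains to consider the Borel set $Z_r$ of efficient points that minimize some nonzero $c\ge0$ with $c_r=0$. The translates $Z_r+te_r$, $t\ge0$, lie in the boundary of $\mathcal X$, and they are pairwise disjoint by efficiency. Surface measure is $\sigma$-finite, so $Z_r$ is null.

(b) Let $A$ consist of the rows of $B$ followed by $c$. Then $\mathcal Y$ is the epigraph of $\phi$. Above an interior point of the domain, the graph has an inner normal $u=(u',1)$ with $u'\ge0$, and $A^Tu\ge c>0$. Apply Theorem 6.1(a) and project onto the $b$ coordinates.

(c) By Theorem 3.1, the compact set $\mathcal W$ is neither a point nor a segment. Theorem 6.1(b), in the coordinates $(x_1,x_3)$, shows that its edges carry its perimeter. If there were finitely many, $\mathcal W$ would be a polygon. □

*Remark.* Some restriction on the growth of the state space, as used in (9), is necessary. Consider a controller that descends a binary tree, with discount factor $\beta\in[1/2,1)$. Associate with a node $b=(b_1,\dots,b_j)$ the point $y_b$ of the unit circle at angle $2\pi\sum_ib_i2^{-i}$. Give the move from $b$ to a child $b'$ the reward vector $\beta^{-j}(y_{b'}-y_b)$. These rewards are bounded, and the discounted total telescopes. The achievable region is a disc. The construction is in the spirit of the realization of arbitrary convex sets as rotation sets by Kucherenko and Wolf (2014).

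## 7. Polyhedral regions: Complete characterization

**Theorem 7.1.** *For the networks of Section 2, with idling allowed, the following are equivalent.*

*(a) No job changes station: $p_{rs}=0$ for all classes $r,s$ with $\sigma(r)\ne\sigma(s)$.*

*(b) The first order linear program of BPT (their Theorem 4.2) gives the optimal cost for every $c>0$.*

*(c) $\mathcal X$ is a polyhedron.*

*(d) $\mathcal X$ is semialgebraic.*

*(e) $\mathcal X$ is definable in some o-minimal expansion of the real field.*

Condition (e) covers finite descriptions involving polynomials, exponentials, logarithms and quantified auxiliary variables. The implications (c)⇒(d)⇒(e) are immediate. We prove the others in two parts.

### 7.1. Finite descriptions

*Proof of (a)⇒(b)⇒(c).* Under (a), the network consists of independent Klimov systems. For a set $S$ of classes at one station, let $f_S(r)$ be the expected processing time of a class $r$ job until it leaves $S$, with $f_S=0$ outside $S$. By Theorems 4.1 and 4.3 of BPT, their linear program implies an inequality $f_S\cdot x\ge b(S)$. By the proof of their Theorem 7.2, equality holds under every preemptive priority rule that puts $S$ first.

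At each station, start with $S$ equal to the set of all its classes. Subtract from $c$ the largest multiple of $f_S$ that leaves it nonnegative, delete from $S$ a class whose coefficient is now zero, and repeat. This writes $c$ as a nonnegative combination of vectors $f_S$, with nested sets at each station. One priority rule per station makes all the corresponding inequalities tight, proving (b).

Under (b), $g$ is a minimum of finitely many linear functions $c\cdot x^j$ on the open orthant. By (1), $\mathcal X=\operatorname{conv}\{x^j\}+\mathbb R_+^R$. □

*Proof of (e)⇒(c).* The function $g$ is definable. By smooth cell decomposition [van den Dries and Miller (1996)], it is $C^2$ on each of finitely many connected open sets whose union is dense in the orthant.

Suppose that its Hessian is nonzero somewhere in these sets. Since $g$ is concave, there are $c,c'>0$ such that $\psi(t)=g((1-t)c+tc')$ has $\psi''<0$ on $[0,1]$. Apply Theorem 6.1(a) to the matrix with rows $c$ and $c'$. For $0<t<1$, the unique minimizer of $(1-t)y_1+ty_2$ on $\mathcal Y$ is
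$$\big(\psi(t)-t\psi'(t),\ \psi(t)+(1-t)\psi'(t)\big).$$
These points form an arc of positive length, and none of them is flat. This contradicts the theorem.

Thus $g$ is affine, and by homogeneity linear, on each of the open sets. By concavity and continuity, it is the minimum of these finitely many linear functions. Now use (1). □

### 7.2. Traffic between stations

It remains to prove (c)⇒(a). Suppose that class $r$ feeds a class $s$ at another station. If waiting in $r$ is free and waiting in $s$ is costly, an optimal policy stops serving $r$ above a fixed level of $n_s$. In a polyhedral region, one such policy would remain optimal when $r$ has a small positive cost. But a fixed threshold leaves spare capacity, which is valuable when the backlog at $r$ is large enough.

*Proof of (c)⇒(a).* Suppose that $\mathcal X$ is a polyhedron and (a) fails. There are then distinct classes $q_0,\dots,q_l=r$ at one station $i$, and a class $s$ at another station, such that $\lambda_{0q_0}>0$ and every transition in
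$$q_0\to\cdots\to q_l=r\to s\tag{10}$$
has positive probability. Put
$$U=\{q_0,\dots,q_{l-1}\},\qquad S=U\cup\{s\},\qquad S^+=S\cup\{r\}.$$
The set $U$ may be empty. Let $c^0_q$ be the expected number of services that a class $q$ job receives before leaving $S$. Then $c^0=0$ outside $S$, while $c_q^0\ge1$ and $\gamma_q=1$ for $q\in S$.

Choose a vertex $x^*$ of $\mathcal X$ minimizing $(c^0\cdot x,x_r)$ lexicographically. For some $\delta>0$ it also minimizes $c^1=c^0+\delta e_r$. Being a vertex, it is the unique minimizer of some strictly positive cost vector. By Theorem 4.4, it is therefore the mean of a tame regime $(\pi,\mathcal C)$. Fix $z\in\mathcal C$.

Let $V^0$ and $V^1$ be the functions of Theorem 4.4 for $c^0$ and $c^1$. Integrating (5) against the invariant distribution shows that, for both functions, $\pi$ attains the minimum at every state of $\mathcal C$. We need two estimates, valid for all $y\in\mathbb Z_+^R$:
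$$V^j(n+y)-V^j(n)\le C(c^j\cdot y)\langle n\rangle+C\langle y\rangle^2\qquad(n\in\mathcal C,\ j=0,1),\tag{11}$$
$$V^0(me_r+y)-V^0(me_r)\le C\langle y\rangle^2\qquad(m\ge0).\tag{12}$$

For (11), the left side $h(n)$ satisfies $h\le c^j\cdot y+Q_\pi h$ on $\mathcal C$. Apply Lemma 4.2 at $\tau_z$, together with (4) and (5). For (12), the function $h(y)=V^0(me_r+y)$ satisfies $h(y)\le c^0\cdot y+Q_ah(y)$ for every action feasible at $y$, since $c_r^0=0$. Apply Lemmas 4.2 and 4.3.

*Step 1: The policy has a threshold.* Suppose that $\pi$ serves $r$ at $n\in\mathcal C$. Put $n^q=n-e_r+e_q$. Comparison with idling station $i$ gives
$$\sum_{q\ge0}p_{rq}V^0(n^q)\le V^0(n).$$

If $p_{rq}>0$, then $n^q\in\mathcal C$, and (11) with $y=e_r$ gives $V^0(n^q)\ge V^0(n+e_q)-C$. By (6), it follows that $p_{rs}c_s^0(n_s+1)\le C$. So there is an integer $J$ such that, on $\mathcal C$, class $r$ is never served when $n_s\ge J$.

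Also, by (7), station $i$ never idles at a state of $\mathcal C$ that has a job in $U$.

*Step 2: Large backlogs at $r$ are recurrent.* Start at $z$ and let $M$ jobs arrive to $q_0$. As long as $U$ contains a job, let station $i$ complete the service it is performing. Route the job along (10) if it is in $U\cup\{r\}$, and along a shortest route to the exit otherwise.

This sequence of events terminates, since each job can be served only finitely often in this way. No service is completed at the station of $s$, so at most $J$ class $r$ services are completed. The final state has at least $M-J$ jobs in class $r$ and at most $|z|+J$ other jobs. Thus, for arbitrarily large $m$, the class $\mathcal C$ contains a state
$$n^{(m)}=me_r+y^{(m)},\qquad|y^{(m)}|\le|z|+J.$$

Run $\pi$ from $n^{(m)}$ for $T$ steps, where $1\le T\le m$. We have $n(T)\ge(m-T)e_r$. Monotonicity of $V^0$ and $T+1$ applications of (12) give $V^0(n^{(m)})-V^0(n(T))\le CT$. Since $\pi$ attains the minimum in (5),
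$$E\sum_{t<T}c^0\cdot n(t)\le C_1T,\tag{13}$$
where $C_1$ is independent of $m$ and $T$.

*Step 3: An extra job can use the spare capacity.* Call a station *available* at $n$ if $\pi(n)$ serves no class of $S^+$ there. Alongside $n(t)$, follow an extra job with class $Z(t)$, where $Z(0)=r$. While it is in $S^+$, it is served whenever its station is available. It then moves at potential completions of its class, which leave $n(t)$ unchanged. Once outside $S^+$, it does not move again. We claim that
$$\lim_{T\to\infty}\ \limsup_{m\to\infty}\ \Pr\{Z(T)\in S^+\}=0.\tag{14}$$

Suppose that $n\in\mathcal C$ has at most $\Lambda$ jobs in $S$. Station $i$ can be made available by at most $l\Lambda+J$ completions routed along (10), by Step 1. The station of $s$ can be made available by at most $\Lambda$ completions routed away from $s$. Either sequence adds at most $J$ jobs to $S$. One further event then advances the extra job along a shortest route out of $S^+$.

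Repeat this at most $R$ times. We obtain an integer $\ell$ and a number $p>0$, depending on $\Lambda$ but not on $n$, with the following property: whenever $c^0\cdot n(t)\le\Lambda$, the extra job is outside $S^+$ at time $t+\ell$ with conditional probability at least $p$.

By (13), except on an event of probability at most $2C_1/\Lambda$, at least $T/2$ times $t<T$ satisfy $c^0\cdot n(t)\le\Lambda$. Selecting such times successively, at least $\ell$ apart, gives
$$\Pr\{Z(T)\in S^+\}\le\frac{2C_1}{\Lambda}+(1-p)^{T/(2\ell)-1}.$$
Let $T\to\infty$ and then $\Lambda\to\infty$. This proves (14).

*Step 4: The contradiction.* Serving the extra job may displace the service of a class $b\notin S^+$. Start with $y(0)=0$, and add $e_b$ to $y(t)$ whenever the process $n(t)$ completes such a displaced service. Then $|y(t)|\le t$ and $c^1\cdot y(t)=0$. Put
$$\hat n(t)=n(t)+e_{Z(t)}+y(t).$$

At $\hat n(t)$, take the action $\pi(n(t))$, reassigning the available station to the extra job when that job is served. For every event, the resulting state is componentwise at most $\hat n(t+1)$. By (5) and monotonicity,
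$$V^1(\hat n(t))\le c^1\cdot\hat n(t)-g(c^1)+E\big[V^1(\hat n(t+1))\mid\text{history at }t\big].$$
The same relation holds with equality for $n(t)$. Subtract, sum over $t<T$, and use (6) at time 0 and (11) at time $T$:
$$\begin{aligned}\delta m&\le V^1(n^{(m)}+e_r)-V^1(n^{(m)})\\&\le CT+E\big[V^1(\hat n(T))-V^1(n(T))\big]\\&\le C_2T^2+C_2(m+T)\Pr\{Z(T)\in S^+\}.\end{aligned}$$
Here $C_2$ is independent of $m$ and $T$. Divide by $m$, let $m\to\infty$, and then let $T\to\infty$. By (14), $\delta\le0$, a contradiction. □

*Remark 1.* Each relaxation of fixed order in Section 6 of BPT is semialgebraic, even with constraints imposed for all positive semidefinite matrices. If one of them gave the optimal cost for every $c>0$, then (1) and the Tarski–Seidenberg theorem would make $\mathcal X$ semialgebraic. So whenever jobs move between stations, each of these relaxations has a strictly positive gap for some $c>0$.

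*Remark 2.* Exact descriptions of homogeneous networks under work-conserving policies are consistent with Theorem 7.1, which allows idling. For two queues in tandem, $\mathcal W$ is a single point, whereas $\mathcal X$ has infinitely many edges.

## 8. Reflections

The belief of BPT that achievable regions need not be polyhedra holds for every network in their open sequencing model that has traffic between stations. On the efficient frontier, however, the failure is confined to a set of surface measure zero. Nonlinear constraints may approximate the region, but finitely many of them describe it exactly only when linear constraints already do.

Three questions remain open. We have not proved flatness on the parts of the boundary of $\mathcal X$ that are not efficient. We have not characterized the networks for which $\mathcal W$ is a polytope. Finally, our proof gives no bound below $R-1$ on the Hausdorff dimension of the efficient points that are not flat. A quantitative version could show how many linear constraints are needed to reach a prescribed accuracy.
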